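# Matroid Prophet Inequalities under Local Differential Privacy: Tight Ratios Against a Trusted Prophet

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that selects participants as they arrive may not be trusted with their values. Azize, Molina, Richard and Perchet (2026) studied this problem under $\varepsilon$-local differential privacy (LDP). For the selection of one agent, they proved that the optimal online rule earns a tight fraction $(1+e^{-\varepsilon})/2$ of the value of a prophet who also sees only $\varepsilon$-LDP reports.

We strengthen this theorem in three ways at once, with the same constant. The selected set may be constrained by an arbitrary *matroid*. The prophet may see all *raw values*, provided that her selection is $\varepsilon$-differentially private. The online policy uses *thresholds fixed in advance* and does not know the arrival order. For one item, all agents run the same randomized response at a single threshold.

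Against the non-private prophet with $n$ agents and one item, the same policy attains $e^\varepsilon/(2e^\varepsilon+n-2)$, which is optimal. These results settle two open problems of Azize et al. For one item, we also determine the exact ratio against a centrally private prophet, for every $n$ and every pair of positive privacy budgets.

## 1 Introduction

In online selection, options appear one at a time and each must be taken or dropped on the spot. Prophet inequalities measure the cost of deciding so early, by comparing the decision maker with a prophet who chooses after seeing every option.

Consider a firm that fills several positions from a stream of applicants, each qualified for some of them. The sets of applicants that can be hired together form a matroid. So do the sets of buyers that a seller with $k$ units can serve. In both examples, the decision should depend on a score or a valuation that its owner would rather keep secret.

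Differential privacy offers two forms of protection. In the *central* model, agents give their values to a trusted curator, whose output must depend only weakly on each of them. In the *local* model, each agent randomizes her value before anyone sees it. The local model requires less trust, but supplies less information.

Azize, Molina, Richard and Perchet [2026] introduced prophet inequalities in the local model. Their Theorem 6.3 states that the optimal $\varepsilon$-LDP stopping rule has worst-case ratio $(1+e^{-\varepsilon})/2$ against an $\varepsilon$-LDP prophet. This theorem concerns a single selection, and its rule is computed by backward induction along a known order. Its benchmark is itself local, so it does not bound what the platform loses by having no trusted curator. We therefore ask:

> *How well can an untrusted online platform do against a trusted offline one?*
>
> *Can fixed thresholds achieve the best guarantee, even when many agents are selected?*

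**Contributions.** We obtain the following answers.

1. **A fixed-threshold policy for every matroid.** Each agent sends one randomized bit, indicating whether her value reaches a threshold computed from the priors. The policy follows the resulting recommendations, except when doing so would prevent it from ending with a basis. The main step is a deterministic inequality that charges the forced acceptances to the voluntary rejections (Lemma 4.2).

2. **Competitive ratio against the non-private prophet.** On a matroid of density $\gamma$, the policy earns a fraction $e^\varepsilon/(2e^\varepsilon+\gamma-2)$ of the prophet's value (Theorem 5.2). For one item, $\gamma=n$ and this matches the upper bound of Azize et al., closing the gap they left open.

3. **Competitive ratios against centrally private prophets.** Our main result, Theorem 6.1, is the ratio $(1+e^{-\varepsilon})/2$ on every matroid, against every $\varepsilon$-differentially private offline mechanism. For one item a single threshold suffices, which answers another question of Azize et al. Theorem 6.6 gives the exact one-item ratio when the prophet has a larger budget $\eta$.

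**Table 1. Competitive ratios of $\varepsilon$-LDP online selection.** The entry $1/2$ follows by applying Lee and Singla [2018] to privatized reports. The other earlier bounds are from Azize et al. [2026].

| Constraint | Prophet | Earlier bound | This paper |
|---|---|---|---|
| One item | local, budget $\varepsilon$ | $\frac{1+e^{-\varepsilon}}2$, by backward induction | same ratio, one threshold |
| Any matroid | central, budget $\varepsilon$ | $\frac12$ | $\frac{1+e^{-\varepsilon}}2$, tight |
| One item | non-private | between $\frac1n\vee\frac{e^\varepsilon}{2e^\varepsilon+2n-2}$ and $\frac{e^\varepsilon}{2e^\varepsilon+n-2}$ | exactly $\frac{e^\varepsilon}{2e^\varepsilon+n-2}$ |
| Matroid of density $\gamma$ | non-private | – | $\frac{e^\varepsilon}{2e^\varepsilon+\gamma-2}$ |
| One item | central, budget $\eta\ge\varepsilon$ | – | exact for every $n$ |

## 2 Related Work

The ratio $1/2$ for one item goes back to Krengel and Sucheston [1977], and Samuel-Cahn [1984] attained it with a single threshold. Hill and Kertz [1981] proved additive comparisons for bounded values, and Assaf, Goldstein and Samuel-Cahn [1998] treated observations made through a given noisy channel. The closest work is Azize et al. [2026]. We take from it the model, the optimal private report for one agent at a given threshold, and the long-shot instances. Their proof of the ratio $(1+e^{-\varepsilon})/2$ reduces a stopping problem to two variables, whereas ours is a pricing argument.

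For matroids without privacy, Kleinberg and Weinberg [2012] proved the ratio $1/2$, and Lee and Singla [2018] extended it to the ex-ante relaxation. Feldman, Svensson and Zenklusen [2016] used chains of minors for online selection. Kalantarzadeh and Pashkovich [2026] reached $1/2$ with one fixed threshold per minor, by repeatedly extracting and contracting a set whose surplus supports the largest threshold. MacRury, Nuti and Vondrák [2026] developed this approach for matchoids. Abdi et al. [2026] used fixed thresholds on minors against an adversary who sees all values.

Our Proposition 4.1 is the extract-and-contract construction of Kalantarzadeh and Pashkovich, applied to a private surplus with a different normalization. These fixed-threshold algorithms accept greedily and guarantee $1/2$ on one matroid. The forced acceptances, and the analysis that takes the ratio above $1/2$, are the new ingredients here.

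Differential privacy is due to Dwork et al. [2006], and randomized response to Warner [1965]. We use the description of privacy by a region of testing errors, as in Kairouz, Oh and Viswanath [2015]. The local and central models can be far apart: for selecting the largest coordinate of a population mean, their sample complexities differ exponentially [Ullman 2018]. Private online decisions have also been studied for the secretary problem [Grining, Klonowski and Sulkowska 2020] and for worst-case resource allocation [Yang et al. 2026].

## 3 Model

Sections 3.1 and 3.2 give the background on privacy and matroids. Section 3.3 defines the online problem and its benchmarks.

**Notations.** Let $\mathcal C_n$ be the set of sequences $\mathbf X=(X_1,\dots,X_n)$ of independent nonnegative random variables with finite means $m_i=\mathbb E[X_i]$, not all zero. Their laws are public. We write $z_+=\max(z,0)$ and $y(S)=\sum_{i\in S}y_i$. The online budget is $\varepsilon\in(0,\infty)$ and the prophet's budget is $\eta\in(0,\infty]$. Set

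$$a=e^{-\varepsilon},\qquad b=e^{-\eta},\qquad p=\frac1{1+a},\qquad q=\frac1{1+b},\qquad \theta=2p-1 .$$

Then $1-p=ap$, $1-q=bq$ and $\theta=(1-a)p$.

### 3.1 Central and Local Differential Privacy

A mechanism $\Pi$ with input in $\mathbb R_+^n$ is *$\eta$-DP* if $b\,\Pi(O\mid x)\le\Pi(O\mid x')$ for every event $O$ and all $x,x'$ that differ in one coordinate. An *$\eta$-LDP* mechanism is an $\eta$-DP mechanism applied to a single value. For $\eta=\infty$ there is no constraint.

An *$\eta$-test* is a measurable $\varphi:\mathbb R_+\to[0,1]$ such that $x\mapsto\mathrm{Ber}(\varphi(x))$ is $\eta$-LDP. For such a test, the pair $(\alpha,\beta)=(\inf\varphi,\sup\varphi)$ satisfies

$$\alpha,\beta\in[0,1],\qquad b\beta\le\alpha,\qquad b(1-\alpha)\le1-\beta. \tag{1}$$

The region (1) is the polygon with vertices $(0,0)$, $(1,0)$, $(1,1)$ and $(1-q,q)$. Hence, on this region and for all $u,d\ge0$,

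$$\beta u-\alpha d\le\max\{0,\ u-d,\ q(u-bd)\}. \tag{2}$$

For $t\ge0$, put $u_i(t)=\mathbb E(X_i-t)_+$ and $d_i(t)=\mathbb E(t-X_i)_+$, so that $u_i(t)-d_i(t)=m_i-t$. The *private surplus* of agent $i$ at threshold $t$ is

$$g_i^\eta(t)=\max\big\{0,\ m_i-t,\ q\,(u_i(t)-b\,d_i(t))\big\}.$$

By (2), every $\eta$-test satisfies

$$\mathbb E[(X_i-t)\varphi(X_i)]\le g_i^\eta(t). \tag{3}$$

This is the one-step bound of Azize et al. [2026, Section 4]. The three terms correspond to rejecting, accepting, and following randomized response on $\mathbf 1\{X_i\ge t\}$.

We write $g_i$ for $g_i^\varepsilon$. Since $u_i(t)\le m_i$,

$$p\,(u_i(t)-a\,d_i(t))=\theta u_i(t)+(1-p)(m_i-t)\le p\,m_i-(1-p)t. \tag{4}$$

The function $g_i$ is continuous and non-increasing, with $g_i(0)=m_i$. By (4), it vanishes for $t\ge m_i/a$.

### 3.2 Matroid Constraints

The feasible sets are the independent sets of a loopless matroid $N=([n],\mathcal I)$ with rank function $r$. The closure of $S$ is $\mathrm{cl}(S)=\{i:r(S\cup\{i\})=r(S)\}$. The contraction $N/S$ has rank function $R\mapsto r(R\cup S)-r(S)$ on $[n]\setminus S$, and $N|S$ denotes the restriction to $S$. The polytope and the *density* of $N$ are

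$$P(N)=\{x\in\mathbb R_+^n:\ x(S)\le r(S)\text{ for all }S\},\qquad \gamma=\max_{S\ne\emptyset}\frac{|S|}{r(S)} .$$

The *one-item* problem is the case of rank one, where $\gamma=n$.

### 3.3 Online Selection under Local Differential Privacy

When agent $i$ arrives, she sends a report $Z_i$ drawn from an $\varepsilon$-LDP mechanism applied to $X_i$, using her own independent coins. The decision maker accepts or rejects her at once. The accepted set must be independent, and the reward is the sum of its true values.

Let $\mathcal W_\varepsilon(\mathbf X)$ be the optimal expected reward for the known order $1,\dots,n$. For one item, Azize et al. [2026, Section 4] prove that

$$\mathcal W_\varepsilon(\mathbf X)=W_1,\qquad\text{where } W_{n+1}=0\text{ and }W_i=W_{i+1}+g_i(W_{i+1}). \tag{5}$$

We use (5) only to evaluate hard instances. Our guarantees hold for every *adaptive order*, in which an adversary chooses the next agent from the values and reports of those who have already arrived.

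We consider four offline benchmarks.

- The *local prophet* $\mathcal L_\eta(\mathbf X)$ chooses $\eta$-LDP mechanisms, sees all reports, and selects an independent set.
- The *central prophet* $\mathcal D_\eta(\mathbf X)$ is the supremum of the expected reward over all $\eta$-DP mechanisms from $\mathbb R_+^n$ to $\mathcal I$.
- The *non-private prophet* is $\mathcal M(\mathbf X)=\mathcal D_\infty(\mathbf X)=\mathbb E[\max_{I\in\mathcal I}\sum_{i\in I}X_i]$.
- The *ex-ante prophet* $\mathcal E_\eta(\mathbf X)$ is the supremum of $\sum_i\mathbb E[X_i\varphi_i(X_i)]$ over $\eta$-tests with $(\mathbb E\varphi_i(X_i))_{i}\in P(N)$. This is the usual ex-ante relaxation with a privacy constraint added.

**Proposition 3.1.** *For every instance, $\mathcal L_\eta\le\mathcal D_\eta\le\mathcal E_\eta$.*

*Proof.* A vector of independent $\eta$-LDP reports is $\eta$-DP, and so is any selection computed from it. This gives the first inequality.

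For the second, let $\pi_i(x)$ be the probability that an $\eta$-DP mechanism selects $i$ on input $x$. Set $\varphi_i(z)=\mathbb E[\pi_i(z,X_{-i})]$. This is an average of $\eta$-tests, hence an $\eta$-test. By independence, agent $i$ contributes $\mathbb E[X_i\varphi_i(X_i)]$ and is selected with probability $\mathbb E\varphi_i(X_i)$. These probabilities are the marginals of a random member of $\mathcal I$, so they lie in $P(N)$. ∎

The central prophet also dominates every interactive or shuffled protocol whose output is $\eta$-DP.

## 4 Fixed Thresholds under Local DP

We first construct the thresholds, then describe the policy and bound its value. Agents with $m_i=0$ contribute nothing to $\mathcal E_\eta$, and deleting them does not increase $\gamma$. We reject them, and assume in this section that all $m_i>0$.

### 4.1 Choosing the Thresholds

**Proposition 4.1.** *There are a partition $U_1,\dots,U_K$ of $[n]$ and thresholds $T_1>\dots>T_K>0$ with the following property. Put $S_k=U_1\cup\dots\cup U_k$ and $S_0=\emptyset$. Let $N_k=(N/S_{k-1})|U_k$ have rank function $r_k$. For $i\in U_k$, set*

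$$t_i=T_k,\qquad y_i=\frac{g_i(t_i)}{\theta\,t_i}.$$

*Then, for every $k$,*

$$y(S)\le r_k(S)\quad\text{for all }S\subseteq U_k,\qquad y(U_k)=r_k(U_k). \tag{6}$$

*Proof sketch (full proof in Appendix A).* Lower a common threshold $t$ until some nonempty set $S$ has total surplus $\theta\,t\,r(S)$. Freeze a maximal such set, contract it, and continue. ∎

Define

$$\Lambda=\sum_{k=1}^K T_k\,r_k(U_k).$$

All our comparisons go through $\Lambda$, by way of three facts:

$$\sum_i g_i(t_i)=\theta\Lambda,\qquad \sum_i t_ix_i\le\Lambda\ \text{ for all }x\in P(N),\qquad \sum_i t_i\le\gamma\Lambda. \tag{7}$$

The first follows from (6). For the second, put $T_{K+1}=0$ and use $r_k(U_k)=r(S_k)-r(S_{k-1})$:

$$\sum_i t_ix_i=\sum_k(T_k-T_{k+1})\,x(S_k)\le\sum_k(T_k-T_{k+1})\,r(S_k)=\Lambda .$$

The third is the second applied to $x=(1/\gamma,\dots,1/\gamma)$.

### 4.2 The Policy

Each agent sends the $\varepsilon$-LDP bit

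$$Z_i\sim\mathrm{Ber}\big(p\,\mathbf 1\{X_i\ge t_i\}+(1-p)\,\mathbf 1\{X_i<t_i\}\big).$$

Agents with $y_i=0$ are rejected, and the others are called *candidates*. The *recommendation* for a candidate is $\tilde Z_i=1$ if $g_i(t_i)=m_i-t_i$, and $\tilde Z_i=Z_i$ otherwise.

When a candidate $i\in U_k$ arrives, let $J$ be the set of agents already accepted from $U_k$. Let $R$ be the set of candidates of $U_k$ still to come, excluding $i$. Writing $\mathrm{cl}_k$ for closure in $N_k$, the policy distinguishes three cases.

1. If $i\in\mathrm{cl}_k(J)$, then $i$ is *blocked* and is rejected.
2. If $i\notin\mathrm{cl}_k(J\cup R)$, then $i$ is *forced* and is accepted.
3. Otherwise $i$ is *free*, and is accepted exactly when $\tilde Z_i=1$.

The policy needs to know which agents remain, but not their order. Let $\mathcal A_\varepsilon(\mathbf X)$ be the infimum of its expected reward over adaptive orders. In particular, $\mathcal A_\varepsilon\le\mathcal W_\varepsilon$.

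Every candidate satisfies

$$\mathbb E[(X_i-t_i)\tilde Z_i]=\theta t_iy_i,\qquad \mathbb P(\tilde Z_i=0)\le p,\qquad m_i-t_i\ge-\frac{\theta t_i}{p}(1-y_i). \tag{8}$$

The first two statements follow from the definition of $\tilde Z_i$. For the third, suppose first that $g_i(t_i)=m_i-t_i$. Then the left side is positive, while $y_i\le1$ by (6). Otherwise, (4) gives

$$\theta t_iy_i=g_i(t_i)\le pm_i-(1-p)t_i=p(m_i-t_i)+\theta t_i,$$

which rearranges to the claim.

### 4.3 Paying for Forced Acceptances

By (8), a free candidate gains in proportion to $y_i$, and a forced candidate may lose in proportion to $1-y_i$. The next lemma compares the two totals on every run.

**Lemma 4.2.** *Fix $k$, an arrival order and the recommendations. Among the candidates of $U_k$, let $G$ be the forced ones, $F^+$ the free ones that are accepted, and $F^-$ the free ones that are rejected. Then $F^+\cup G$ is a basis of $N_k$, and*

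$$\sum_{i\in G}(1-y_i)\le y(F^-).$$

*Proof.* An accepted agent never lies in $\mathrm{cl}_k(J)$, so the accepted set stays independent. By (6), the candidates have rank at least $y(U_k)=r_k(U_k)$, so they span $N_k$. A rejected candidate always lies in $\mathrm{cl}_k(J\cup R)$. Hence the accepted and remaining candidates span $N_k$ at all times, and the final set $F^+\cup G$ is a basis.

Let $L$ be the set of blocked candidates. We claim that $L\subseteq\mathrm{cl}_k(F^+)$. Take $\ell\in L$, and let $J'$ be a minimal set of agents of $U_k$ accepted before $\ell$ such that $\ell\in\mathrm{cl}_k(J')$. For each $j\in J'$, minimality and the exchange property of closure give

$$j\in\mathrm{cl}_k\big((J'\setminus\{j\})\cup\{\ell\}\big).$$

Every member of $(J'\setminus\{j\})\cup\{\ell\}$ was either accepted before $j$ or is a candidate arriving after $j$. So $j$ was not forced. Thus $J'\subseteq F^+$, which proves the claim.

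By (6) and the claim, $y(F^+\cup L)\le r_k(F^+)=|F^+|$. Therefore

$$y(F^-)+y(G)=r_k(U_k)-y(F^+\cup L)\ge r_k(U_k)-|F^+|=|G|. \qquad ∎$$

Privacy noise now works in our favor. A free candidate is rejected with probability at most $p$, and this cancels the factor $1/p$ in (8).

**Theorem 4.3.** *On every matroid, the policy selects an independent set, and $\mathcal A_\varepsilon(\mathbf X)\ge\Lambda$.*

*Proof.* A basis of $N|S_{k-1}$ together with a basis of $N_k$ is a basis of $N|S_k$. By Lemma 4.2 and induction, the selected set is a basis of $N$.

Fix an adaptive order and a block $U_k$, and put $F=F^+\cup F^-$. Whether an arriving candidate $i$ is blocked, forced or free is determined by the past. Given the past and the fact that $i$ arrives next, the pair $(X_i,\tilde Z_i)$ has its original law. Exactly $r_k(U_k)$ agents of the block are accepted, so its expected reward is

$$T_kr_k(U_k)+\sum_{i}\Big(\mathbb P(i\in F)\,\mathbb E[(X_i-T_k)\tilde Z_i]+\mathbb P(i\in G)\,(m_i-T_k)\Big),$$

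where the sum runs over the candidates of $U_k$. By (8) and Lemma 4.2, this sum is at least

$$\theta T_k\Big(\mathbb E\,y(F)-\frac1p\,\mathbb E\sum_{i\in G}(1-y_i)\Big)\ \ge\ \theta T_k\Big(\mathbb E\,y(F)-\frac1p\,\mathbb E\,y(F^-)\Big).$$

The last expression is nonnegative, because

$$\mathbb P(i\in F^-)=\mathbb P(i\in F)\,\mathbb P(\tilde Z_i=0)\le p\,\mathbb P(i\in F).$$

Summing over $k$ proves the theorem. ∎

## 5 Competitive Ratio Against Non-private Prophet

It remains to bound the benchmarks in terms of $\Lambda$. Take tests $\varphi_i$ that are feasible for $\mathcal E_\eta$, and any $\lambda\ge0$. Write

$$\mathbb E[X_i\varphi_i(X_i)]=\lambda t_i\,\mathbb E\varphi_i(X_i)+\mathbb E[(X_i-\lambda t_i)\varphi_i(X_i)].$$

Then (3) and (7) give

$$\mathcal E_\eta(\mathbf X)\le\lambda\Lambda+\sum_i g_i^\eta(\lambda t_i). \tag{9}$$

The next lemma converts the prophet's surplus into that of the online policy. We state it for general $\eta$, as it is used again in Section 6.2.

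**Lemma 5.1.** *Let $\eta\ge\varepsilon$. Let $(\lambda,c)$ be either $(1-a+b,\ a-b)$ or, when $b>0$, $(a/b,\ 0)$. Then, for all $t>0$,*

$$g_i^\eta(\lambda t)\le\frac qp\,g_i(t)+c\,t.$$

*Consequently, $\mathcal E_\eta(\mathbf X)\le\big(\lambda+q(1-a)+c\gamma\big)\Lambda$.*

*Proof sketch (full proof in Appendix B).* The two randomized-response terms are expectations of piecewise linear functions of $X_i$, which we compare pointwise. The consequence follows from (7) and (9). ∎

**Theorem 5.2.** *On every matroid of density $\gamma$ and for every $\mathbf X\in\mathcal C_n$,*

$$\mathcal A_\varepsilon(\mathbf X)\ge\frac{e^\varepsilon}{2e^\varepsilon+\gamma-2}\,\mathcal M(\mathbf X).$$

*For one item and every $n\ge2$,*

$$\inf_{\mathbf X\in\mathcal C_n}\frac{\mathcal W_\varepsilon(\mathbf X)}{\mathcal M(\mathbf X)}=\frac{e^\varepsilon}{2e^\varepsilon+n-2}.$$

*Proof.* Apply Lemma 5.1 with $b=0$, $q=1$ and $(\lambda,c)=(1-a,a)$. This gives

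$$\mathcal M\le\mathcal E_\infty\le\big(2+(\gamma-2)a\big)\Lambda,$$

and Theorem 4.3 yields the first claim. For one item, $\gamma=n$. The matching upper bound on the infimum is due to Azize et al. [2026, Section 5.2], and is also the case $b=0$ of Appendix C.3. ∎

Thus the loss depends on the density rather than on the number of agents. For example, the forests of a simple planar graph have $\gamma<3$, so the ratio is at least $1/(2+e^{-\varepsilon})$ whatever the size of the graph.

## 6 Competitive Ratio Against Centrally Private Prophet

### 6.1 Tight Competitive Ratio

We now give both sides the same budget and prove the main result.

**Theorem 6.1.** *For every $\varepsilon>0$, every matroid and every $\mathbf X\in\mathcal C_n$,*

$$\mathcal A_\varepsilon(\mathbf X)\ \ge\ \frac{1+e^{-\varepsilon}}2\,\mathcal E_\varepsilon(\mathbf X)\ \ge\ \frac{1+e^{-\varepsilon}}2\,\mathcal D_\varepsilon(\mathbf X)\ \ge\ \frac{1+e^{-\varepsilon}}2\,\mathcal L_\varepsilon(\mathbf X).$$

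*No online policy has a larger worst-case ratio against any of these benchmarks, already for one item and two agents.*

*Proof.* Take $\eta=\varepsilon$ and $\lambda=1$ in (9). By (7) and Theorem 4.3,

$$\mathcal E_\varepsilon\le(1+\theta)\Lambda=2p\,\Lambda\le2p\,\mathcal A_\varepsilon .$$

Since $1/(2p)=(1+e^{-\varepsilon})/2$, this is the first inequality. Proposition 3.1 gives the others.

For tightness we use the instance of Azize et al. A *long shot of mean $\mu$* equals $\mu/s$ with probability $s$, and $0$ otherwise. Let $X_1=1$ and let $X_2$ be a long shot of mean $1$. Every online policy earns at most $1$. A local prophet can ask agent 2 for randomized response on $\mathbf 1\{X_2>0\}$, select her if the report is $1$, and select agent 1 otherwise. This earns $p+p(1-s)+(1-p)s$, which tends to $2p$ as $s\to0$. ∎

For one item, the construction of Proposition 4.1 produces a single block, and the policy becomes the following rule.

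**Corollary 6.2.** *For one item, let $T$ be the unique positive solution of*

$$\sum_i g_i(T)=\frac{e^\varepsilon-1}{e^\varepsilon+1}\,T .$$

*Let every agent apply randomized response to $\mathbf 1\{X_i\ge T\}$. Accept the first recommended candidate, or the last candidate if none was accepted before. Under every adaptive order, this rule attains both the ratio $(1+e^{-\varepsilon})/2$ against $\mathcal D_\varepsilon$ and the ratio $e^\varepsilon/(2e^\varepsilon+n-2)$ against $\mathcal M$.*

As $\varepsilon\to\infty$, the equation becomes the classical threshold equation $\sum_i\mathbb E(X_i-T)_+=T$ [Samuel-Cahn 1984].

**Remark 6.3.** The central prophet can be strictly stronger than the local one. Take one item and two long shots of mean $1$. Under any $\varepsilon$-LDP reports, the posterior means are independent, have mean $1$, and lie in $[a,1/a]$. By convexity, their expected maximum is largest when each equals $a$ with probability $p$ and $1/a$ otherwise. So

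$$\mathcal L_\varepsilon\le ap^2+(1-p^2)/a=2p.$$

Lemma C.1 with $\alpha_i=1/2$ and $\beta_i=1-a/2$ gives $\liminf_{s\to0}\mathcal D_\varepsilon\ge2-a>2p$.

The guarantee is also stable when the prophet is allowed approximate privacy, meaning $\Pi(O\mid x)\le e^\varepsilon\Pi(O\mid x')+\delta$ on neighboring inputs. The proof is in Appendix C.1.

**Corollary 6.4.** *For $\delta\in[0,1)$, every $(\varepsilon,\delta)$-DP selection mechanism has expected reward at most*

$$\Big(\frac2{1+e^{-\varepsilon}}+\delta e^{-\varepsilon}(\gamma+1)\Big)\mathcal A_\varepsilon(\mathbf X).$$

### 6.2 Prophets with a Larger Privacy Budget

Theorems 5.2 and 6.1 are the two ends of one bound.

**Proposition 6.5.** *For $\varepsilon\le\eta\le\infty$ and every matroid of density $\gamma$,*

$$\mathcal E_\eta(\mathbf X)\le\Big(1+q(1-a)+\min\{\gamma-1,\ e^\eta\}\,(a-b)\Big)\Lambda .$$

*In particular, for finite $\eta$ and every matroid,*

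$$\mathcal A_\varepsilon(\mathbf X)\ge\Lambda\ge\frac{1+e^{-\eta}}{1+e^{\eta-\varepsilon}}\,\mathcal D_\eta(\mathbf X).$$

*Proof.* For the two choices in Lemma 5.1, the quantity $\lambda+c\gamma$ equals $1+(\gamma-1)(a-b)$ and $1+(a-b)/b$ respectively. The second choice gives the factor $q(1-a)+a/b=q(1+a/b)$. Conclude with Proposition 3.1 and Theorem 4.3. ∎

For one item we can determine the ratio exactly. Below, $a/b=\infty$ when $b=0$.

**Theorem 6.6.** *For one item, $n\ge2$ and $0<\varepsilon\le\eta\le\infty$,*

$$\inf_{\mathbf X\in\mathcal C_n}\frac{\mathcal W_\varepsilon(\mathbf X)}{\mathcal D_\eta(\mathbf X)}=\frac{1+b}{\min\Big\{1+\dfrac ab,\ \max\big\{2+(n-2)(a-b),\ \ 1+b+(n-1)(a-b^2)\big\}\Big\}} .$$

*This ratio is attained by the better of two policies: the rule of Corollary 6.2, and selecting an agent of largest mean. For $n\ge1+e^\eta$, it equals $(1+e^{-\eta})/(1+e^{\eta-\varepsilon})$.*

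*Proof sketch (full proof in Appendices C.2 and C.3).* Normalize the online guarantee to $1$. Split each value into its parts below and above $1$, and round the lower part at random to $0$ or $1$. The two terms of the maximum correspond to whether or not some agent is rounded to $1$. For the matching instances, we build a private mechanism that favors an agent only when she is the unique long shot to succeed. ∎

If instead $\eta\le\varepsilon$, the ratio is $(1+e^{-\eta})/2$. Indeed, $\mathcal W_\varepsilon\ge\mathcal W_\eta$, and the hard instance of Theorem 6.1, padded with zero values, limits every online policy.

## 7 Conclusion and Future Work

On every matroid, fixed thresholds and one-bit local reports secure a fraction $(1+e^{-\varepsilon})/2$ of what any $\varepsilon$-DP mechanism can earn. In the worst case, giving up both foresight and the trusted curator therefore costs no more than giving up foresight alone. For one item, the same policy also has the optimal worst-case ratio against the non-private prophet.

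Several questions remain. Our matroid bounds are tight because of rank-one instances, and better ratios should hold for particular families such as uniform matroids of large rank. Our adversary does not see future values, unlike that of Abdi et al. [2026]. Lemma 4.2 relies on completing a basis, and we do not know an analogue for matchings or matroid intersections. Finally, the exact ratio is open when the online reports are themselves only $(\varepsilon,\delta)$-private.

## References

- H. Abdi, K. Banihashem, M. Hajiaghayi and D. Mittal. 2026. Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933.
- D. Assaf, L. Goldstein and E. Samuel-Cahn. 1998. A statistical version of prophet inequalities. *Annals of Statistics* 26.
- A. Azize, M. Molina, H. Richard and V. Perchet. 2026. Prophet inequalities under local differential privacy. arXiv:2606.21524.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
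- M. Feldman, O. Svensson and R. Zenklusen. 2016. Online contention resolution schemes. *SODA*.
- K. Grining, M. Klonowski and M. Sulkowska. 2020. What do our choices say about our preferences? arXiv:2005.01586.
- T. P. Hill and R. P. Kertz. 1981. Additive comparisons of stop rule and supremum expectations of uniformly bounded independent random variables. *Proceedings of the AMS* 83.
- P. Kairouz, S. Oh and P. Viswanath. 2015. The composition theorem for differential privacy. *ICML*.
- S. Kalantarzadeh and K. Pashkovich. 2026. Simple and almost non-adaptive 1/2-approximation for matroid prophet inequalities. arXiv:2607.20269.
- R. Kleinberg and S. M. Weinberg. 2012. Matroid prophet inequalities. *STOC*.
- U. Krengel and L. Sucheston. 1977. Semiamarts and finite values. *Bulletin of the AMS* 83.
- E. Lee and S. Singla. 2018. Optimal online contention resolution schemes via ex-ante prophet inequalities. *ESA*.
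- C. MacRury, P. Nuti and J. Vondrák. 2026. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939.
- E. Samuel-Cahn. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12.
- J. Ullman. 2018. Tight lower bounds for locally differentially private selection. arXiv:1802.02638.
- S. L. Warner. 1965. Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60.
- J. Yang, X. Zhou, M. Mushsharat and S. Ren. 2026. Online allocation with differential privacy. arXiv:2611.17554.

## A Missing proofs of Section 4

### Proof of Proposition 4.1

For $t>0$, put $y_i^t=g_i(t)/(\theta t)$. This is nonnegative, continuous and non-increasing in $t$. It tends to $+\infty$ as $t\to0$ and vanishes for large $t$.

Suppose that $S_{k-1}\ne[n]$ has been constructed and that $N/S_{k-1}$ is loopless, as holds for $k=1$. Let $\rho$ be the rank function of $N/S_{k-1}$, and define

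$$h_k(t)=\max_{\emptyset\ne S\subseteq[n]\setminus S_{k-1}}\big(y^t(S)-\rho(S)\big).$$

The function $h_k$ is continuous and non-increasing. It tends to $+\infty$ at $0$ and is at most $-1$ for large $t$. Let $T_k$ be its largest zero. Let $U_k$ be an inclusion-maximal nonempty subset of $[n]\setminus S_{k-1}$ with $y^{T_k}(U_k)=\rho(U_k)$. Since $h_k(T_k)=0$, property (6) holds.

Now let $S\subseteq[n]\setminus S_k$ be nonempty. By maximality, $y^{T_k}(S\cup U_k)<\rho(S\cup U_k)$. Hence

$$0\le y^{T_k}(S)<\rho(S\cup U_k)-\rho(U_k),$$

and the right side is the rank of $S$ in $N/S_k$. So $N/S_k$ is loopless, and the construction can continue. The same inequality shows that $h_{k+1}(T_k)<0$, so $T_{k+1}<T_k$. The construction ends after at most $n$ steps. ∎

## B Missing proofs of Section 5

### Proof of Lemma 5.1

By rescaling $X_i$, we may take $t=1$. For both choices of $(\lambda,c)$ we have $c\ge0$ and $1-\lambda\le c$. Also $q\ge p$. We bound the three terms that define $g_i^\eta(\lambda)$.

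The term $0$ is immediate. Next,

$$m_i-\lambda\le(m_i-1)+c\le\frac qp\,g_i(1)+c.$$

For the last term, define for $x\ge0$

$$\psi(x)=(x-1)_+-a(1-x)_+,\qquad \chi(x)=(x-\lambda)_+-b(\lambda-x)_+ .$$

The term equals $q\,\mathbb E\chi(X_i)$, and $p\,\mathbb E\psi(X_i)\le g_i(1)$. It therefore suffices to prove $\chi-\psi\le c(1+b)$.

*Case $c=a-b$ and $\lambda=1-c$.* On $[1,\infty)$, we have $\chi-\psi=c$. On $[0,1]$, the function $\psi$ is affine and $\chi$ is convex, so $\chi-\psi$ is largest at an endpoint. Its value at $1$ is $c$, and its value at $0$ is $a-b\lambda=c(1+b)$.

*Case $c=0$ and $\lambda=a/b\ge1$.* Here $(x-\lambda)_+\le(x-1)_+$ and $(\lambda-x)_+\ge\lambda(1-x)_+$. Since $b\lambda=a$, we get $\chi\le\psi$.

Finally, (9) and (7) give $\mathcal E_\eta\le\lambda\Lambda+(q/p)\theta\Lambda+c\gamma\Lambda$, and $\theta/p=1-a$. ∎

## C Missing proofs of Section 6

### C.1 Proof of Corollary 6.4

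Define $\varphi_i$ as in the proof of Proposition 3.1, and let $\alpha=\inf\varphi_i$ and $\beta=\sup\varphi_i$. Approximate privacy gives

$$a(\beta-\delta)\le\alpha,\qquad a(1-\alpha-\delta)\le1-\beta.$$

Hence the pair

$$\alpha'=\min\Big\{\frac{\alpha}{1-\delta},\,1\Big\},\qquad \beta'=\frac{(\beta-\delta)_+}{1-\delta}$$

satisfies (1) with $b=a$. Moreover, $\beta\le\delta+(1-\delta)\beta'$ and $\alpha\ge(1-\delta)\alpha'$. By (2),

$$\mathbb E[(X_i-t_i)\varphi_i(X_i)]\le\delta\,u_i(t_i)+(1-\delta)\,g_i(t_i).$$

The definition of $g_i$ and the bound $d_i(t_i)\le t_i$ give $u_i(t_i)\le(1+a)g_i(t_i)+at_i$. Summing and using (7), the mechanism earns at most $\big(1+\theta+\delta a(\theta+\gamma)\big)\Lambda$. Since $\theta\le1$, Theorem 4.3 completes the proof. ∎

### C.2 Proof of Theorem 6.6: the guarantee

Let $V=\max\{\Lambda,\max_i m_i\}$. The better of the two stated policies earns at least $V$. Rescale so that $V=1$. Proposition 6.5 gives $\mathcal D_\eta\le q(1+a/b)$, so it remains to show that

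$$\mathcal D_\eta\le q\max\big\{2+(n-2)(a-b),\ 1+b+(n-1)(a-b^2)\big\}. \tag{10}$$

Write $u_i=u_i(1)$ and $d_i=d_i(1)$. Since $m_i\le1$, we have $u_i\le d_i$. So $u_i=\mu_id_i$ for some $\mu_i\in[0,1]$. The single threshold is $T=\Lambda\le1$, hence $\sum_ig_i(1)\le\sum_i g_i(T)=\theta T\le\theta$. It follows that

$$\sum_i d_i(\mu_i-a)_+=\sum_i(u_i-ad_i)_+\le\frac\theta p=1-a. \tag{11}$$

Fix an $\eta$-DP mechanism with selection probabilities $\pi_i$, so that $\sum_i\pi_i\le1$. Let $\xi_1,\dots,\xi_n$ be uniform on $[0,1]$, independent of each other and of $\mathbf X$. Put $S=\{i:\xi_i<X_i\}$. Then

$$\mathbb E[\min(X_i,1)\,\pi_i(\mathbf X)]=\mathbb E[\mathbf 1\{i\in S\}\,\pi_i(\mathbf X)].$$

Let $\nu_i$ be the law of $X_i$. If $u_i>0$, define

$$\beta_i=\frac1{u_i}\int(z-1)_+\,\pi_i(z,X_{-i})\,d\nu_i(z),$$

and otherwise set $\beta_i=\pi_i(0,X_{-i})$. The event $\{i\notin S\}$ has probability $d_i$ and is independent of $X_{-i}$. Therefore

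$$\mathbb E[(X_i-1)_+\,\pi_i(\mathbf X)]=u_i\,\mathbb E\beta_i=\mathbb E[\mathbf 1\{i\notin S\}\,\mu_i\beta_i].$$

The expected reward of the mechanism is thus $\mathbb E[Y]$, where

$$Y=\sum_{i\in S}\pi_i(\mathbf X)+\sum_{i\notin S}\mu_i\beta_i .$$

Each $\beta_i$ averages $\pi_i$ over inputs that differ from $\mathbf X$ in at most coordinate $i$. So the pair $(\pi_i(\mathbf X),\beta_i)$ satisfies (1). For $\lambda\in\{1,b\}$, inequality (2) gives

$$\mu_i\beta_i-\lambda\pi_i(\mathbf X)\le\max\{0,\ \mu_i-\lambda,\ q(\mu_i-b\lambda)\}\le q(\mu_i-a)_++q(a-b\lambda). \tag{12}$$

In the last step, the first and third terms of the maximum are bounded directly, using $a\ge b\lambda$. The middle term is nonpositive when $\lambda=1$. When $\lambda=b$, it is at most the third term, since $\mu_i-b\le q(\mu_i-b^2)$ is equivalent to $b\mu_i\le b$.

Apply (12) to every $i\notin S$, with $\lambda=1$ if $S\ne\emptyset$ and with $\lambda=b$ if $S=\emptyset$. This gives

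$$Y\le\max\big\{1+(n-1)q(a-b),\ b+nq(a-b^2)\big\}+q\sum_{i\notin S}(\mu_i-a)_+ .$$

By (11), the last term has expectation at most $q(1-a)$. Adding $q(1-a)$ to each entry of the maximum and using $q(1+b)=1$ yields (10). ∎

### C.3 Proof of Theorem 6.6: matching instances

We first construct the prophet's mechanism.

**Lemma C.1.** *Let $H\subseteq[n]$. Suppose that $X_i$ is a long shot of mean $m_i$ for $i\in H$, and that $X_i=m_i$ is constant for $i\notin H$. Let $\alpha$ be a probability vector on $[n]$. For each $i\in H$, assume that $\alpha_i<1$, and let $\beta_i\ge\alpha_i$ be such that $(\alpha_i,\beta_i)$ satisfies (1). Then, for one item,*

$$\liminf_{s\to0}\mathcal D_\eta(\mathbf X)\ge\sum_{i\in H}m_i\beta_i+\sum_{i\notin H}m_i\alpha_i .$$

*Proof.* For $i\in H$, let $\alpha^{(i)}$ be the distribution with mass $\beta_i$ on $i$ and mass $\alpha_j(1-\beta_i)/(1-\alpha_i)$ on each $j\ne i$. On input $x$, select from $\alpha^{(i)}$ if $i$ is the only member of $H$ with $x_i>0$. On all other inputs, select from $\alpha$.

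By (1) and $\beta_i\ge\alpha_i$, we have $b\alpha\le\alpha^{(i)}$ and $b\alpha^{(i)}\le\alpha$ coordinatewise. Two inputs that use $\alpha^{(i)}$ and $\alpha^{(j)}$ with $i\ne j$ differ in at least two coordinates. The mechanism is therefore $\eta$-DP.

An agent $i\in H$ contributes at least $m_i\beta_i(1-s)^{|H|-1}$, and an agent $i\notin H$ contributes at least $m_i\alpha_i(1-s)^{|H|}$. Let $s\to0$. ∎

In all three instances below, $X_n$ is a long shot of mean $1$ and $X_2,\dots,X_{n-1}$ are long shots of mean $a$. The variable $X_1$ is either the constant $1$ or a long shot of mean $a$. In either case $g_n(0)=1$, and $g_i(1)=0$ for all $i<n$. By (5), $\mathcal W_\varepsilon=1$.

*Instance 1, for $n\le1+1/b$.* This condition says that $n(1-q)\le1$. Take $X_1=1$. Set $(\alpha_i,\beta_i)=(1-q,q)$ for $i\ge2$, and $\alpha_1=1-(n-1)(1-q)$. Lemma C.1 gives the value

$$q\big(1+(n-2)a\big)+1-(n-1)bq=q\big(2+(n-2)(a-b)\big).$$

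If $b=0$, this is the larger term in (10), and the proof is complete. Assume from now on that $b>0$.

*Instance 2, for $n\le1+1/b$.* Let $X_1$ be a long shot of mean $a$, and set $(\alpha_i,\beta_i)=(1-q,q)$ for $i<n$. Put $\alpha_n=1-(n-1)(1-q)$ and $\beta_n=1-b(1-\alpha_n)$. Condition (1) holds because $\alpha_n\ge1-q$. The value is

$$(n-1)qa+1-(n-1)b^2q=q\big(1+b+(n-1)(a-b^2)\big).$$

*Instance 3, for $n\ge1+1/b$.* Use the variables of Instance 2, with $(\alpha_n,\beta_n)=(1-q,q)$. For $i<n$, put $\alpha_i=q/(n-1)$ and $\beta_i=\alpha_i/b$. Condition (1) holds because $\alpha_i\le1-q$. The value is $q(1+a/b)$.

For $n\le1+1/b$, Instances 1 and 2 match (10). For $n\ge1+1/b$, Instance 3 matches the bound $q(1+a/b)$. Both upper bounds hold for every $n$, so in each case the supremum of $\mathcal D_\eta/\mathcal W_\varepsilon$ equals their minimum. ∎
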